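# Late Switches: The Exact Order of Convergence of Fallback Unrolling for Single-Input Docking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CESAR algorithm builds control envelopes from fallback strategies that switch actions at most $n$ times, each switch being late by up to the latency $T$. This paper asks how much one more unrolling buys. We answer the question for docking, the task of steering a plant $y^{(d)}=F(y,\dots,y^{(d-1)},u)$, $d\ge2$, from a small neighborhood of rest into a smaller one. We assume that $F$ is analytic and that there are finitely many actions, whose values of $F$ at rest are distinct, nonzero, and of both signs. For every $n\ge d-1$, we determine the smallest position tolerance at which $n$ unrollings cover a constant fraction of the safe region. It is $\Theta(T^{e_n})$ for an explicit rational number $e_n$. These exponents converge to $d$ at rate $\rho_d^{-n}$, where $\rho_2=2$, $\rho_3=(1+\sqrt{17})/4$, and in general $\rho_d$ is an algebraic number that depends only on $d$. Hence $\log_{\rho_d}\log(1/T)+O(1)$ unrollings are necessary and sufficient to reach the limiting tolerance $\Theta(T^d)$. The same bounds hold for arbitrary time-triggered controllers. For pure integrator chains with an additional coasting action, two unrollings suffice when $d=2$, while the depth stays doubly logarithmic when $d\ge3$.

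**Keywords:** Hybrid systems · Control envelopes · Differential game logic · Bang-bang control

## 1 Introduction

A control envelope says which actions a controller may take in each state without endangering safety. Kabra, Laurent, Mitsch, and Platzer [1] synthesize envelopes from *fallback strategies*, which maneuver the system into a state where one action is safe forever. Their algorithm CESAR computes an increasing sequence of invariants $I^0,I^1,\dots$, where $I^n$ allows the fallback $n$ switches. It stops at a fixpoint, at a successful optimality test, or at a depth supplied by the user. Each unrolling adds a quantifier alternation, so the required depth matters. Their benchmarks need at most two unrollings, and they give no bound in general.

Control theory has an answer when switches happen on time. By Feldbaum's theorem, time-optimal control of a chain of $d$ integrators switches at most $d-1$ times [4]. A time-triggered controller, however, cannot choose its switching instants. It only knows that it will wake up within each interval of length $T$. A late switch causes an error, and the switch that corrects the error is late too. With unlimited switching, sliding mode controllers achieve position error $O(T^d)$ [5,6].

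This paper determines what happens between these two extremes. We study docking near a rest point, for analytic single-input plants in chain form whose actions push in both directions and never coast. This class includes every controllable single-input linear plant with finitely many nonzero inputs of both signs. Unrolling turns out to behave like a superlinearly convergent root finder, and its order of convergence depends on the dimension alone.

**Contributions.** For this class of plants, we prove:

- matching bounds on the tolerance attainable with each number of unrollings (Theorem 1 and Corollary 1);
- the required depth up to an additive constant, which shows that CESAR's recurrence has no finite fixpoint when latency and tolerance are symbolic (Corollary 2);
- the same bounds for all time-triggered controllers (Theorem 2).

For pure integrator chains, we also show that a coasting action makes the depth bounded exactly when $d=2$ (Theorem 3).

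## 2 Background: Fallback Unrolling

In differential game logic [3], $[\alpha]P$ holds in the states from which Demon can play the game $\alpha$ so as to ensure $P$. Here Demon is the controller. He resolves the choices $\cap$ and the subgames marked $\mathsf d$. His opponent Angel chooses how long differential equations run, and must respect their domain constraints.

Take actions $\mathsf{act}_i\equiv(u:=u_i)$, which are permanent in the sense of [1], and let
$$\mathsf{plant}_\tau\equiv t:=0;\ \{x'=f(x,u),\ t'=1\ \&\ \mathsf{domain}\wedge t\le\tau\}.$$
The unrolling of [1, Sect. 3.5] is defined by
$$I^0\equiv[(\cap_i\,\mathsf{act}_i);\mathsf{plant}_\infty]\,\mathsf{safe},\qquad I^{n+1}\equiv I^n\vee[\mathsf{step}]\,I^n,$$
$$\mathsf{step}\equiv(\theta:=*;\,?\theta\ge0)^{\mathsf d};\ (\cap_i\,\mathsf{act}_i);\ \mathsf{plant}_{\theta+T};\ (?\mathsf{safe})^{\mathsf d};\ ?t\ge\theta .$$
In one step, Demon names an action and a time $\theta$, and Angel picks the actual switching time in $[\theta,\theta+T]$.

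**Unrolling by Example.** The following computation is informal. A carriage with acceleration $\pm1$ must stop at the origin. If it starts braking at speed $v$, a delay of $T$ moves its stopping point by about $vT$. Removing that error takes a return trip with top speed about $\sqrt{vT}$. Thus each switch takes the square root of $v/T$. Starting from unit speed, the successive position errors are $T,\ T^{3/2},\ T^{7/4},\dots$, and about $\log_2\log(1/T)$ switches bring them down to $O(T^2)$.

**Overview.** In dimension $d$, one can repeat a maneuver of $d-1$ switches, each time from a smaller scale. For $d\ge3$ it is better to overlap the maneuvers. Our fallback always keeps a plan that reaches the origin exactly, and it absorbs each delay by appending one short arc to that plan. The lower bound shows that no strategy does better. Its proof finds a linear functional that detects a delay and that the next switches cannot affect.

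## 3 Approach

This section states the results and the lemmas behind them. Appendix A contains all proofs.

### 3.1 Problem Definition

Fix $d\ge2$ and finitely many actions. Under action $i$, the plant is
$$x_1'=F_i(x),\qquad x_j'=x_{j-1}\quad(2\le j\le d),\tag{1}$$
where $F_i=F(\cdot,u_i)$ is real-analytic near $0$. The position is $x_d$. Write $b_i=F_i(0)$. We assume:

- **(A1)** The $b_i$ are pairwise distinct and include a positive and a negative number.
- **(A2)** No $b_i$ is zero.

The plant is a *pure chain* if every $F_i$ is constant. Put
$$\|x\|=\max_j|x_j|^{1/j},\qquad B_r=\{x:\|x\|\le r\}.$$
These boxes have the shape that the dynamics imposes. By Taylor's formula, a trajectory whose position stays within $r^d$ for time $r$ lies in $B_{O(r)}$ during that time.

**Definition 1 (Docking Problem).** For $T>0$ and $0<\ell<R$, the *docking problem* has plant (1), $\mathsf{safe}\equiv\|x\|\le R$, and $\mathsf{domain}\equiv\|x\|\ge\ell$. The *dock* is the set $\{\|x\|<\ell\}$, and the *position tolerance* is $\ell^d$.

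The domain constraint ends the motion at the dock, much as $v\ge0$ ends the motion of the braking train in [1]. We regard $I^n$ as a subset of $B_R$ and write $\mu_n=\operatorname{vol}(I^n)/\operatorname{vol}(B_R)$.

An *arc* is a solution of (1) for one action on a compact time interval, possibly of length zero, with the domain constraint ignored. A *trajectory* is a concatenation of arcs. It is *safe* if it stays in $B_R$.

**Lemma 1.** *We have $I^n=\bigcup_iI^n_i$, where:*

- *$x\in I_i^0$ iff, from $x$, action $i$ is safe forever or has a safe arc ending in the dock;*
- *$x\in I_i^{n+1}$ iff $x\in I_i^n$ or, for some $\theta\ge0$, the arc of action $i$ from $x$ is safe on $[0,\theta+T]$ and lies in $I^n$ on $[\theta,\theta+T]$.*

### 3.2 The Order of Convergence

Define $a_k=1$ for $k<0$ and
$$(d-1)\,a_k=(a_{k-1}+\dots+a_{k-d+1})+a_{k-d+1}\qquad(k\ge0).\tag{2}$$
Let $\rho_d>1$ be the unique positive root of
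$$(d-1)\rho^{d-1}=(\rho^{d-2}+\dots+\rho+1)+1 .$$
By induction, $\rho_d^k\le a_k\le\rho_d^{k+d-1}$ for all $k\ge1-d$.

**Theorem 1.** *Assume (A1) and (A2). There are constants $C\ge2$ and $R_0>0$, depending only on the plant, such that the following hold for all $T>0$, $0<\ell<R\le R_0$, and $n\ge0$, with $k=n-d+1$.*

1. *If $\ell\ge T$, then $\displaystyle\mu_n\le\frac TR\Big(\frac{C\ell}T\Big)^{a_k}$.*
2. *If $\ell\ge T$ and $\displaystyle\frac RT\le\Big(\frac{\ell}{CT}\Big)^{a_k}$, then $\mu_n\ge1/C$ and $B_{R/C}\subseteq I^{n+1}$.*
3. *If $\ell\le T/C$, then $I^n=I^0$.*

*For pure chains, no upper bound on $R$ is needed.*

Parts 1 and 2 match up to the constant multiplying $\ell$. Part 3 says that unrolling gains nothing for tolerances well below $T^d$. Both corollaries use the assumptions and constants of Theorem 1.

**Corollary 1 (Accuracy).** *Fix $R\le R_0$ and $n\ge d-1$, and let*
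$$e_n=d\,(1-1/a_{n-d+1}).$$
*If the tolerance $\ell^d$ is at least a suitable constant times $T^{e_n}$, then $\mu_n\ge1/C$. If $\ell^d=o(T^{e_n})$ as $T\to0$, then $\mu_n\to0$. Moreover, $d-e_n=\Theta(\rho_d^{-n})$.*

**Corollary 2 (Depth).** *For $C^2T\le\ell<R\le R_0$, the least $n$ with $B_{R/C}\subseteq I^n$ is*
$$\log_{\rho_d}Q+O(1),\qquad\text{where }Q=\frac{\log(R/T)}{\log(\ell/T)}.$$
*In particular, for every $n$ there are values of $T$ and $\ell$ with $I^n\ne I^{n+1}$.*

For fixed $R$ and $\ell=C^2T$, this depth is $\log_{\rho_d}\log(1/T)+O(1)$.

### 3.3 Timing Errors

Rescaling time by $R$ and $x_j$ by $R^j$ replaces $(T,\ell,R)$ with $(T/R,\ell/R,1)$. We therefore take $R=1$ in Sections 3.3–3.5 and in the proofs. For any fixed $\eta>0$, a small enough $R_0$ ensures that the rescaled plant satisfies
$$|F_i-b_i|\le\eta,\qquad|\nabla F_i|\le\eta\qquad\text{on }B_2 .$$
Constants hidden in $O$, $\gtrsim$, and $\asymp$ depend only on the plant.

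Let $N$ be the shift matrix, with $Ne_j=e_{j+1}$ and $Ne_d=0$. Consider a safe trajectory that ends at time $t_*$. Its linearization has the matrix
$$A(t)=N+e_1\nabla F_{i(t)}(x(t))^{\top}.$$
Set $A(t)=N$ outside the time interval of the trajectory. Let $\Phi'=A\Phi$ with $\Phi(t_*)$ the identity, and put $\gamma(t)=\Phi(t)^{-1}e_1$.

Suppose that the trajectory switches at $t_0\le\dots\le t_{m-1}$ and ends at time $t_m=t_*$ in state $z$. With the initial state held fixed, the variational equation gives
$$\mathrm dz=\sum_{l<m}c_l\,\gamma(t_l)\,\mathrm dt_l+f(z)\,\mathrm dt_m.\tag{3}$$
Here $c_l$ is the value of $F$ at $x(t_l)$ before the switch minus its value after the switch, and $f$ is the vector field of the last arc.

For a pure chain, $\gamma$ is a polynomial curve. The next lemma says that it behaves like one in general. The error is multiplicative, which matters because our switching times live on very different scales.

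**Lemma 2.** *Fix $L$ and let $\eta$ be small. For any $\tau_1,\dots,\tau_{d-1}\in[t_*-L,t_*+L]$, not necessarily distinct, there is a row vector $p$ such that, on this interval,*
$$p\,\gamma(t)=(1+O(\eta))\prod_{l=1}^{d-1}(t-\tau_l).$$
*In particular, the values of $\gamma$ at any $d$ distinct times in the interval are linearly independent.*

### 3.4 Limits of Every Fallback

**Definition 2 (Window).** An *$n$-window* is a safe arc of duration $T$, of some action $i$, all of whose points lie in $\bigcup_{j\ne i}I_j^n$.

**Lemma 3.** *From $x\in I_i^n$, action $i$ is safe forever, or it has a safe arc that ends in the dock or, if $n\ge1$, on an $(n-1)$-window.*

It remains to bound how far from the origin a window can lie. The main estimate says that a distant arc offers only a short time in which to start a rapid descent.

**Lemma 4 (Crossing).** *For $1\le m\le d-1$ there is a constant $C_m$ with the following property. Let $r_1\ge\dots\ge r_m>0$, and let $y(t)$ be a safe arc of action $i$ with $\|y(t)\|\ge s\ge C_mr_1$ throughout. Let $E$ be the set of times $t$ at which $y(t)$ starts a safe trajectory of $m$ arcs, whose first action is not $i$ and whose $l$-th arc ends in $B_{r_l}$ for each $l$. Then the measure of $E$ satisfies*
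$$|E|\le C_m\,\frac{r_1\cdots r_{m-1}\,r_m^{\,d-m+1}}{s^{d-1}}.$$

A window needs $|E|\ge T$. Taking $m=d-1$ and passing to logarithms produces recurrence (2).

### 3.5 An Optimal Fallback

The fallback uses only two actions, with values $b_+>0>b_-$. A *plan* for $x$ is a safe trajectory from $x$ to $0$ that consists of $d$ arcs alternating between these actions.

Let $V=1+\max_i|b_i|$ and $\sigma=1/(6dV)$. Fix $\kappa>0$ with $|b_\pm|/(b_+-b_-)\le1-2\kappa$, small enough for the next lemma.

**Lemma 5 (First Plan).** *For small $\kappa$ and $R_0$, there are nonempty open sets $O\ni0$ and $O'$ and an interval $J$ of positive length, all independent of $R$, such that:*

- *every state in $O'$ has a plan with all durations in $[\kappa\sigma/2,\sigma]$;*
- *from every state in $O$, one action has a safe arc that lies in $O'$ at all times in $J$.*

**Lemma 6 (Replanning).** *There is $c>0$ with the following property. Let $\sigma\ge\Gamma_1\ge\dots\ge\Gamma_d>0$ with $\Gamma_d\le c\,\Gamma_{d-1}$. Suppose $x$ has a plan with durations $g_0\le2\sigma$ and $g_l\in[\kappa\Gamma_l/4,\,2\Gamma_l]$ for $1\le l<d$. Then its first arc extends to a safe arc containing a segment of duration at least*
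$$c\,\frac{(\Gamma_2\cdots\Gamma_d)\,\Gamma_d}{\Gamma_1^{d-1}},$$
*each point of which has a plan with durations $g_1',\dots,g_d'$ satisfying*
$$|g_l'-g_l|\le\Gamma_d\quad(l<d),\qquad g_d'\in[\kappa\Gamma_d/2,\,\Gamma_d].$$

This duration matches Lemma 4. The fallback deliberately lets its planned switching time pass, by just enough to give the appended arc a prescribed scale.

### 3.6 Time-Triggered Controllers

The game $\mathsf{step}$ makes Demon announce a window in advance. An actual controller need not do so. It wakes up at times $0=\tau_0\le\tau_1\le\cdots\to\infty$ with gaps of at most $T$, and each time it chooses an action from the history so far.

Let $D^n$ be the set of states from which some controller, for every wake-up sequence, safely reaches the dock after at most $n$ changes of action. Write $I^n(T)$ to display the latency.

**Theorem 2.** *Under the assumptions of Theorem 1, $I^n(T)\subseteq D^n\subseteq I^n(T/2)$. Hence Theorem 1 and its corollaries hold for $D^n$ as well, with different constants.*

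### 3.7 Coasting

Assumption (A2) cannot be dropped. A carriage that can coast may crawl to the dock, and it makes only a small timing error when it starts to crawl. This shortcut is special to dimension two.

**Theorem 3.** *Consider a pure chain that satisfies (A1) and has an action with $b_i=0$. There is a constant $C$ such that, whenever $C^2T\le\ell<R$:*

1. *if $d=2$, then $B_{R/C}\subseteq I^2$;*
2. *if $d\ge3$, then the least $n$ with $B_{R/C}\subseteq I^n$ lies between $\log_4Q-O(1)$ and $\log_{\rho_d}Q+O(1)$.*

## 4 Examples

Every controllable linear plant $z'=Az+bu$ with one input has the form (1). Choose a row vector $q$ with $qA^jb=0$ for $j<d-1$ and $qA^{d-1}b=1$, and set $x_j=qA^{d-j}z$. Then $b_i=u_i$. The inverted pendulum $y''=\sin y+u$ is a nonlinear example.

Table 1 evaluates Corollary 1 for inputs $u=\pm1$. The entries come from recurrence (2), not from experiments.

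**Table 1.** Exponent $e_n$ of the position tolerance $\Theta(T^{e_n})$ after $n$ unrollings.

| Plant | $d$ | $\rho_d$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | Limit |
|---|---|---|---|---|---|---|---|---|
| Carriage, pendulum | 2 | 2 | 1 | 3/2 | 7/4 | 15/8 | 31/16 | 2 |
| Jerk-controlled carriage | 3 | 1.281 | – | 1 | 9/7 | 33/19 | 93/47 | 3 |
| Linearized cart and pole | 4 | 1.139 | – | – | 1 | 16/13 | 64/43 | 4 |

The first entry of each row corresponds to Feldbaum's $d-1$ switches. Restarting that maneuver would multiply the exponent $a_k$ by $d/(d-1)$ every $d-1$ switches. For $d\ge3$, the equation for $\rho_d$ gives $\rho_d^{d-1}>d/(d-1)$, so overlapping the maneuvers is strictly faster.

## 5 Related Work

*Control envelope synthesis.* The invariants $I^n$ and their stopping criterion come from [1]. Later work extends envelope synthesis to general hybrid games [2]. Platzer [3] shows that fixpoints of hybrid games can require transfinite iteration. Our results concern the rate of progress of one particular iteration, on classical plants.

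*Bang-bang and sliding mode control.* Feldbaum's theorem [4] counts switches in the absence of latency. The accuracy $O(T^d)$ under sampling and delay, and the weighted homogeneity behind our boxes, are established in sliding mode theory [5,6]. That accuracy is the limit of Corollary 1 as $n\to\infty$.

The closest idea to our fallback is due to Olivier, Haberkorn, Trélat, Bourgeois, and Handschuh [7]. They add redundant switches to a bang-bang control and retune the switching times to absorb perturbations. Caponigro, Ghezzi, Piccoli, and Trélat [8] bound the cost of limiting the total variation of a chattering control, with switches executed on time. We know of no earlier matching bounds on accuracy in terms of the number of late switches.

*Limited adaptivity.* Doubly logarithmic numbers of rounds also occur in batched bandit problems [9]. Optimal orders of convergence are a classical subject in root finding [10]. We borrow the viewpoint of these works, but none of their results. Lemma 2 is a quantitative form of the standard representation of Chebyshev systems by iterated integrals [11].

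## 6 Conclusion

For local docking of analytic single-input chain plants satisfying (A1) and (A2), fallback unrolling converges with order exactly $\rho_d$. No finite depth is enough for all latencies and tolerances, but the required depth grows only doubly logarithmically.

These results describe the finite fallbacks $I^n$. They do not describe the optimal invariant of [1], whose controller may switch forever without docking. The exact order with coasting in dimensions $d\ge3$, and the order for plants with several inputs, remain open.

## Appendix A: Proofs

### A.1 Background

Along any trajectory in $B_2$, integrating (1) and inducting on $j$ gives
$$\|x(t)\|\le\|x(t')\|+V|t-t'|.\tag{4}$$
By (A2), $|x_1'|\gtrsim1$ on every safe arc. Hence
$$\text{a safe arc from }B_r\text{ to }B_{r'}\text{ lasts }O(r+r').\tag{5}$$
In particular, no action is safe forever. Fix $L\ge1$ that bounds the duration of $d+1$ safe arcs.

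The rescaled plant depends analytically on $R$, and at $R=0$ it is the pure chain with inputs $b_i$. So, for small $R_0$, compositions of up to $d+1$ flows are analytic in the durations, the initial state, and $R$, on a neighborhood of $[-L,L]^{d+1}\times B_2\times[0,R_0]$. For a pure chain, the rescaled plant does not depend on $R$ at all.

We use these standard facts about the o-minimal structure $\mathbb R_{\rm an}$, the real field with restricted analytic functions [12].

- A definable family of nonempty sets has a definable choice function.
- For a definable family of functions of one real variable, the domain of each member splits into a uniformly bounded number of points and open intervals, on each of which that member is $C^1$ and monotone.

All the sets $I^n$ are definable, and therefore measurable.

### A.2 Lemmas from the Main Text

**Proof of Lemma 1.** Angel can follow an arc only until it enters the dock. This gives the description of $I^0$.

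Now fix Demon's choices $i$ and $\theta$ in $\mathsf{step}$. If the arc avoids the dock on $[0,\theta+T]$, he wins exactly under the stated condition. If it enters the dock, then the stated condition still makes him win. In that case, any win implies that the arc docks safely, so that $x\in I_i^0$. ∎

**Proof of Lemma 2.** On the given interval, $\Phi(t)=e^{(t-t_*)N}+O(\eta)$, and $e^{(t-t_*)N}$ is lower unitriangular. Gaussian elimination therefore gives $\Phi=UW$, where $W$ is lower unitriangular and $U$ is upper triangular and within $O(\eta)$ of the identity. Both factors are continuous and piecewise $C^1$. We have
$$W'W^{-1}=U^{-1}AU-U^{-1}U'.$$
The left side is strictly lower triangular. The right side vanishes below the subdiagonal, and its subdiagonal entries are $w_j=U_{jj}/U_{j+1,j+1}=1+O(\eta)$. Hence the columns $v_j$ of $W^{-1}$ satisfy $v_j'=-w_jv_{j+1}$ for $j<d$. Also $\gamma=v_1/U_{11}$.

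For $q=d-j+1$, let $\Delta_j(s_1,\dots,s_q)$ be the determinant formed by the last $q$ rows of $v_j(s_1),\dots,v_j(s_q)$. Its first row consists of ones. Subtracting consecutive columns gives, for $s_1<\dots<s_q$,
$$\Delta_j(s)=(-1)^{q-1}\int_{s_1}^{s_2}\!\!\cdots\!\int_{s_{q-1}}^{s_q}\Big(\prod_{l<q}w_j(\xi_l)\Big)\Delta_{j+1}(\xi)\,\mathrm d\xi,\qquad\Delta_d=1.$$
Up to a fixed sign, $\Delta_1$ is thus the integral of a product of $d(d-1)/2$ weights over a domain that depends only on $s$. So it is $1+O(\eta)$ times its value for $w_j\equiv1$. That value is a nonzero constant times the Vandermonde product.

For distinct $\tau_l$, take for $p$ a suitable multiple of $\det[\gamma(\tau_1),\dots,\gamma(\tau_{d-1}),\,\cdot\,]$. These vectors $p$ are uniformly bounded, as one sees by evaluating them on $\gamma$ at $d$ fixed distinct times. Repeated $\tau_l$ then follow by passing to a limit. ∎

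**Proof of Lemma 3.** Take the least $n'\le n$ with $x\in I_i^{n'}$. If $n'=0$, Lemma 1 gives the claim.

Otherwise the arc from $x$ safely reaches a segment of duration $T$ inside $I^{n'-1}$. By Lemma 1, $I_i^{n'-1}$ contains every state that has a safe arc of action $i$ into it. By minimality of $n'$, no point of the segment lies in $I_i^{n'-1}$. So the segment is an $(n'-1)$-window, and hence an $(n-1)$-window. ∎

**Proof of Lemma 4.** We use induction on $m$. There are finitely many sequences of actions, so we may fix one. Write $r=r_m$, and let $\Lambda\ge1$ be a constant chosen below. Split $E$ according to whether the last arc can be chosen to last at most $2\Lambda r$.

*Short last arc.* By (4), that arc starts in $B_{Kr}$, where $K=1+2V\Lambda$. For $m=1$, this is impossible once $C_1>K$. For $m>1$, apply the induction hypothesis with radii $Kr_1,\dots,Kr_{m-2},Kr$. It bounds this part of $E$ by $O(r_1\cdots r_{m-2}\,r^{d-m+2}/s^{d-1})$, which suffices because $r\le r_{m-1}$.

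*Long last arc.* Let $E'$ be the rest of $E$. For $t\in E'$, choose definably the times $t=t_0\le t_1\le\dots\le t_m$ of a suitable trajectory, and let $z(t)\in B_r$ be its endpoint. The choice is uniform in $R$, the radii, and the arc $y$. By A.1, $E'$ consists of $O(1)$ points and intervals on which these functions are $C^1$ and each $z_j$ is monotone. Therefore
$$\int_{E'}|\dot z_j|\,\mathrm dt=O(r^j).\tag{6}$$

Fix $t$ in one of the intervals, and apply Lemma 2 with $t_*=t_m$. Let $p^+$ and $p^-$ be the row vectors with the following $d-1$ roots:

- $t_1,\dots,t_{m-1}$;
- $t_m+\Lambda r$, repeated $d-m-1$ times;
- one more root, $t_m+\Lambda r$ for $p^+$ and $t_m-\Lambda r$ for $p^-$.

Write $P^\pm=p^\pm\gamma$. We establish three properties.

First, (4) gives $t_1-t_0\ge(s-r_1)/V$. For large $C_m$, every root thus exceeds $t_0$ by at least $s/(4V)$. So $P^+(t_0)$ and $P^-(t_0)$ have the same sign, and $|P^\pm(t_0)|\gtrsim s^{d-1}$.

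Second, $P^+(t_m)$ and $P^-(t_m)$ have opposite signs. By (5), $t_m-t_l=O(r_l)$ for $l\ge1$. Hence
$$|P^\pm(t_m)|=O(\Pi),\qquad\text{where }\Pi=r_1\cdots r_{m-1}\,r^{d-m}.$$

Third, every root is at distance at least $\Lambda r$ from $t_m$. So $|P^\pm|\le2^{d+1}|P^\pm(t_m)|$ on $[t_m,t_m+\Lambda r]$. On that interval $A=N$, and therefore
$$P^\pm(t_m+\xi)=\sum_jp_j^\pm\frac{(-\xi)^{j-1}}{(j-1)!}.$$
Equivalence of norms on polynomials of degree less than $d$ yields
$$|p_j^\pm|\le K_d\,|P^\pm(t_m)|\,(\Lambda r)^{1-j},\tag{7}$$
where $K_d$ depends only on $d$.

Let $F_*$ be the function $F_j$ of the last arc. Then
$$p^\pm f(z)=P^\pm(t_m)F_*(z)+\sum_{j\ge2}p_j^\pm z_{j-1}.$$
By (7), the sum has absolute value at most $dK_d|P^\pm(t_m)|/\Lambda$. Using (A2), fix $\Lambda$ so large that the first term dominates. Then $p^+f(z)$ and $p^-f(z)$ have opposite signs.

Now apply $p^\pm$ to (3). The intermediate switches drop out, leaving
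$$p^\pm\dot z=c_0P^\pm(t_0)+\dot t_m\,p^\pm f(z).$$
The first term has the same sign for both choices. So for at least one choice, the two terms do not have opposite signs. Since $|c_0|\gtrsim1$ by (A1), estimate (7) gives
$$s^{d-1}=O\Big(\Pi\sum_jr^{1-j}|\dot z_j|\Big).$$
Integrating over $E'$ and using (6) yields $|E'|\,s^{d-1}=O(\Pi r)$, as claimed. ∎

**Proof of Lemma 5.** We first construct a loop for the pure chain, by a classical $L^1$ approximation argument. Let $\psi(v)=\max(b_+v,b_-v)$. Minimize
$$\int_0^\sigma\psi(t^d-q(t))\,\mathrm dt$$
over polynomials $q$ of degree less than $d$. A minimizer exists by coercivity. Let $w(t)$ be $b_+$ or $b_-$ according to the sign of its residual $t^d-q(t)$.

The first-order condition says that $w$ is orthogonal to all polynomials of degree less than $d$. It has at most $d$ sign changes. It cannot have fewer, since one of those polynomials would then have the same sign pattern. Thus $w$ has exactly $d+1$ arcs, and orthogonality says that it steers the pure chain from $0$ to $0$. By (4), this loop lies in $B_{1/2}$. Choose $\kappa$ so that all its durations exceed $\kappa\sigma/2$.

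The last $d$ arcs form a plan for the first switching point $y_*$. By (3), the Jacobian of the endpoint with respect to the $d$ end times of these arcs has columns that are nonzero multiples of $\gamma$ at distinct times. For the last column, this uses $f(0)=b_\pm e_1$. The Jacobian is invertible by Lemma 2.

The implicit function theorem, with the initial state and $R$ as parameters, gives the required neighborhood $O'$ of $y_*$. Continuity of the first arc gives $O$ and $J$. ∎

**Proof of Lemma 6.** Let $t_l(0)=g_0+\dots+g_l$ for $l<d$. Append an arc of the opposite action, ending at $t_d(h)=t_{d-1}(0)+h$. We solve for $t_0(h),\dots,t_{d-1}(h)$ so that the endpoint remains $0$. By (3) and Lemma 2, the implicit function theorem applies at $h=0$.

Put $\epsilon=t_d-t_{d-1}$. We estimate the derivatives in the region
$$0\le h\le\Gamma_d,\qquad\epsilon\ge0,\qquad|t_l(h)-t_l(0)|\le2\Gamma_d\quad(l<d).$$
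For small $c$, in this region $t_l-t_{l-1}\asymp\Gamma_l$ for $1\le l<d$, and $\epsilon\le3\Gamma_d$. The total duration is at most $3d\sigma$. Applying (4) backward from $0$ shows that the trajectory lies in $B_{1/2}$.

Let $b\in\{b_+,b_-\}$ belong to the appended action. Equation (3) becomes
$$\sum_{l<d}c_l\,\dot t_l\,\gamma(t_l)+b\,\gamma(t_d)=0.$$
The numbers $c_0,\dots,c_{d-1},b$ alternate in sign, and $|c_l|=(1+O(\eta))(b_+-b_-)$. Apply the row vector of Lemma 2 whose roots are the $t_j$ with $j<d$ and $j\ne l$. The signs cancel, and we obtain
$$\dot t_l=(1+O(\eta))\,\frac{|b|}{b_+-b_-}\prod_{j<d,\ j\ne l}\frac{t_d-t_j}{|t_l-t_j|}\ \ge0.\tag{8}$$

For $l=d-1$, the product is $1+O(c)$. By the choice of $\kappa$, we get $\dot t_{d-1}\le1-\kappa$ for small $c$ and $\eta$. So the solution enters the region at $h=0$, and $\kappa h\le\epsilon\le h$.

For $l\le d-2$, the factors in (8) have the following orders:

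- $1$ for $j<l$;
- $\Gamma_{j+1}/\Gamma_{l+1}\le1$ for $l<j\le d-2$;
- $h/\Gamma_{l+1}$ for $j=d-1$.

Thus $\dot t_l=O(c)$, which is at most $1$ for small $c$. Taking $l=0$ also gives
$$\dot t_0\asymp h\,\Gamma_2\cdots\Gamma_{d-1}/\Gamma_1^{d-1}.\tag{9}$$

We have shown that $0\le t_l(h)-t_l(0)\le h$ and $\epsilon\ge\kappa h$. The solution therefore cannot leave the region, and it continues up to $h=\Gamma_d$.

For $h\in[\Gamma_d/2,\Gamma_d]$, the arcs after $t_0(h)$ form the required plan. Integrating (9) over this range gives the required duration, after decreasing $c$ if necessary. ∎

### A.3 Theorems from the Main Text

**Proof of Theorem 1, Part 1.** Suppose that $M_j\ge\ell$ is nondecreasing in $j$, and that all $j$-windows lie in $B_{M_j}$ for $0\le j<q$. Apply Lemma 3 repeatedly, padding with arcs of length zero after docking. This shows:

> (∗) Every point of $I_i^q$ starts a safe trajectory of $d-1$ arcs, the first of action $i$, whose $l$-th arc ends in $B_{M_{q-l}}$.

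Consider a $q$-window, and let $s$ be the minimum of $\|\cdot\|$ on it. By (∗) and Lemma 4 with $m=d-1$, either $s=O(M_{q-1})$ or
$$Ts^{d-1}=O\big((M_{q-1}\cdots M_{q-d+1})\,M_{q-d+1}\big).$$
By (4), the window lies in $B_{s+VT}$, and $T\le\ell\le M_{q-1}$. So for some constant $K\ge1$, it lies in the box of radius
$$K\max\Big\{M_{q-1},\ \big((M_{q-1}\cdots M_{q-d+1})\,M_{q-d+1}/T\big)^{1/(d-1)}\Big\}.\tag{10}$$

The differences $\delta_j=a_j-a_{j-1}$ vanish for $j<0$. They satisfy $\delta_0=1/(d-1)$, and they obey recurrence (2) for $j\ge1$. Hence $\delta_j\ge\delta:=(d-1)^{1-d}$ for $0\le j\le d-2$, and then for all $j\ge0$ by induction. Set
$$\lambda=K^{1/\delta}\,\ell/T,\qquad M_j=TK^{1-d}\lambda^{a_j}.$$
Then $M_j\ge\ell$ for all $j$, and $KM_{q-1}\le M_q$ for $q\ge0$. By (2), $K$ times the second entry of the maximum in (10) equals $M_q$. Induction on $q$ shows that all $q$-windows lie in $B_{M_q}$.

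By (∗), every $x\in I^n$ reaches $B_{M_k}$ with $d-1$ safe arcs. If $M_k\le1$, that endpoint is within Euclidean distance $O(M_k)$ of $0$. Running the same arcs backward from $0$ shows that $x$ is within $O(M_k)$ of one of finitely many Lipschitz images of $[0,L]^{d-1}$. This neighborhood has volume $O(M_k)$. The bound $\mu_n=O(M_k)$ is trivial if $M_k>1$. Since $a_k\ge1$, we obtain $\mu_n\le T(C\ell/T)^{a_k}$. ∎

**Proof of Theorem 1, Part 2.** The hypotheses imply $k\ge0$ and $\lambda:=\ell/(CT)>1$. In particular $T<1/C$. Fix $K\ge\max(8/\kappa,1/c)$, with $c$ from Lemma 6, and set
$$H_j=TK^{j+2d^2}\lambda^{a_j}.$$
Then $H_{j-1}\le H_j/K$ and $H_k\ge1$. For large $C$, we also have $H_{-1}<\ell\sigma/K$. By (2), for $j\ge0$,
$$\frac{(H_{j-1}\cdots H_{j-d+1})\,H_{j-d+1}}{T\,H_j^{d-1}}=K^{\,j+2d^2-(d-1)(d+2)/2}\ \ge K^d.\tag{11}$$

The sets $I^n$ increase with $n$. So we may replace $k$ by the least index with $H_k\ge\sigma/K$, which is still nonnegative, and put $n=k+d-1$. Define $G_j=H_j$ for $j<k$ and $G_j=\sigma$ for $j\ge k$. Then $G_{j-1}\le G_j/K$ for $j\le k$, and
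$$(G_{j-1}\cdots G_{j-d+1})\,G_{j-d+1}\ \ge\ KT\,G_j^{d-1}\qquad(j\ge0).\tag{12}$$
For $j<k$, this follows from (11). For $j\ge k$, use (11) at $k$, the bound $\sigma\le KH_k$, and the monotonicity of $G$.

For $0\le q\le n$, put $S_q=\sum_{-d<j\le q-d}G_j$. Say that a plan has *level $q$* if its durations, labeled $g_q,g_{q-1},\dots,g_{q-d+1}$ in order of time, satisfy
$$\kappa G_j/4+S_q\le g_j\le2G_j-S_q .$$
We claim that a state with a plan of level $q$ lies in $I^q$.

For $q=0$, the arcs after the first last at most $4G_{-1}$ in total. By (4), the first arc ends at a point with $\|x\|\le4VG_{-1}<\ell$. So it docks safely.

For $q\ge1$, apply Lemma 6 with $\Gamma_l=G_{q-l}$. Its separation hypothesis holds because $q-d+1\le k$. By (12) at $j=q-1$, the resulting segment lasts at least $cKT\ge T$. Each of its points has a plan of level $q-1$:

- The old durations change by at most $G_{q-d}=S_q-S_{q-1}$.
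- The new duration lies in $[\kappa G_{q-d}/2,\,G_{q-d}]$, and $S_{q-1}\le2G_{q-d}/K\le\kappa G_{q-d}/4$.

The induction hypothesis and Lemma 1 prove the claim.

Finally, $S_n\le2\sigma/K\le\kappa\sigma/4$, so the plans of Lemma 5 have level $n$. Hence $O'\subseteq I^n$, which gives $\mu_n\ge1/C$ for large $C$. For large $C$ we also have $T\le|J|$ and $B_{1/C}\subseteq O$. Lemma 1 then gives $B_{1/C}\subseteq I^{n+1}$. ∎

**Proof of Theorem 1, Part 3.** Suppose there is a $0$-window. Since $|x_1'|\gtrsim1$, its first or last quarter satisfies $|x_1|\gtrsim T$ throughout. Apply Lemma 4 to that quarter with $m=1$ and $r_1=\ell$. For large $C$, the lemma applies and gives $T=O(\ell^d/T^{d-1})$, contradicting $\ell\le T/C$.

So there is no $0$-window. Lemma 3 gives $I^1=I^0$, and the recurrence gives $I^n=I^0$ for all $n$. ∎

**Proof of Corollary 1.** Write $a=a_{n-d+1}$. Part 2 of Theorem 1 applies when $\ell\ge CT^{1-1/a}R^{1/a}$.

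If $\ell=o(T^{1-1/a})$, replace $\ell$ by $\max(\ell,T)$. This preserves the hypothesis and can only enlarge $I^n$. Part 1 then gives $\mu_n\to0$. The last assertion follows from $a_k\asymp\rho_d^k$. ∎

**Proof of Corollary 2.** We have $\ell/(CT)\ge(\ell/T)^{1/2}$. So Part 2 applies as soon as $a_k\ge2Q$, which gives the upper bound.

Conversely, $B_{R/C}\subseteq I^n$ implies $\mu_n\ge C^{-d(d+1)/2}$. Part 1 then gives $Q\le2a_k+d^2=O(\rho_d^n)$.

Finally, if $I^n=I^{n+1}$, then all later invariants equal $I^n$. This is impossible when the required depth is finite and exceeds $n$, as it does for $\ell=C^2T$ and small $T$. ∎

**Proof of Theorem 2.** Both inclusions are proved by induction on $n$.

For the first, let $x\in I^n(T)$. The controller holds the action given by Lemma 1. Either it docks, or it wakes up at some time in $[\theta,\theta+T]$. At that time the state is in $I^{n-1}(T)$, and the controller continues by induction.

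For the second, let $x\in D^n$, and put $D^{-1}=\emptyset$. Follow the controller's first action from $x$. If this arc docks safely, then $x\in I^0$. Otherwise, let $t^*$ be the infimum of the times at which it is unsafe.

Suppose that every interval $[jT/2,(j+1)T/2]\subseteq[0,t^*]$, for integer $j$, contains a time at which the arc is outside $D^{n-1}$. Wake the controller at one such time in each interval. The gaps are at most $T$, and the last wake-up, counting time $0$, is later than $t^*-T$. Let the next gap be $T$.

If the controller keeps its action, it violates safety. If it changes action, it must dock from a state outside $D^{n-1}$ with at most $n-1$ further changes, or it exceeds its budget if $n=0$. Each case is a contradiction. So on one of these intervals the arc lies in $D^{n-1}\subseteq I^{n-1}(T/2)$, and $x\in I^n(T/2)$. ∎

**Proof of Theorem 3, Part 1.** Let $x\in B_{1/C}$, and note that $T\le1/C$. Play $b_+$ with $\theta=K/C$. For a large constant $K$ that is independent of $C$, throughout $[\theta,\theta+T]$ we have $x_2>0$ and $x_1\ge(1+|b_-|)T$.

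Next play $b_-$, and let $\theta$ be the time at which $x_1=-T$. During the following time $T$, we have $-(1+|b_-|)T\le x_1\le-T$. The quantity $x_2+x_1^2/(2|b_-|)$ is conserved on this arc, so $x_2$ is still positive.

Coasting now reaches $x_2=0$ with $|x_1|<\ell$, provided $C$ is large. The whole trajectory lies in $B_{O(K/C)}$, so it is safe for large $C$. ∎

**Proof of Theorem 3, Part 2.** Adding an action only enlarges each $I^n$. So the upper bound follows from Corollary 2, applied to the nonzero actions.

For the lower bound, let $M_{-1}=\ell$. Suppose that all $(n-1)$-windows lie in $B_M$, where $M=M_{n-1}\ge\ell$. Consider an $n$-window of action $i$. Each of its points lies in $I_j^n$ for some $j\ne i$.

Suppose first that $j$ can be taken non-coasting on a set of times of measure at least $T/2$. The proof of Lemma 4 for $m=1$ needs (A2) only for action $j$. It shows that the window lies in $B_{O(M^2/T)}$.

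Otherwise, $j$ can be taken to be coasting on a set of times of measure at least $T/2$, and $b_i\ne0$. Rescale so that $T=1$. On a subset $E$ of measure at least $1/4$, we also have $|x_1|\ge|b_i|/8$. Coasting from such a state is not safe forever, so it reaches $B_M$ by Lemma 3.

The quantity $Z=x_2^2-2x_1x_3$ is conserved by coasting. Hence $|Z|\le3M^4$ on $E$. Along the window, $Z$ is a polynomial in time of degree at most four, with $Z''=-2b_ix_2$. Interpolating at five points of $E$ at mutual distance at least $1/32$ gives $x_2=O(M^4)$. Since $x_2'=x_1$ and $|x_1|\gtrsim1$, coasting from a point of $E$ to $B_M$ takes time $O(M^4)$. Estimate (4) holds globally for pure chains, so the window lies in $B_{O(M^4)}$.

In both cases, we may take $M_n/T=K(M_{n-1}/T)^4$ for a constant $K\ge1$. Therefore
$$M_{n-1}\le T\,(K\ell/T)^{4^n}.$$
By Lemma 3, a state in $I^n$ either has $|x_1|\le M_{n-1}$ or reaches $B_{M_{n-1}}$ along one non-coasting arc. The volume estimate in the proof of Theorem 1 gives $\mu_n=O(M_{n-1}/R)$. So $B_{R/C}\subseteq I^n$ forces $Q=O(4^n)$. ∎
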